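# Online F-Measure Optimization with One-Sided Feedback: The Exact Price of Unknown Recall

Claude

*Autonomous unpublished manuscript*

## Abstract

A filter or recommender sees the label of an item only if it accepts the item. Its F-measure, however, also depends on the positives it rejects. We determine what can be achieved under this feedback when positives occur with a small frequency $\pi$. Coming within $r$ of the best F-score takes $\widetilde O(1/\pi)$ rounds if $r>r^*=0.0635\ldots$, and $\Theta(1/(r^3\pi^2))$ rounds if $r<r^*$, even with a perfect ranking of the instances. The constant $r^*$ comes from an explicit inequality that characterizes all guarantees attainable at nearly linear cost. Every other guarantee has quadratic cost. We extend this dichotomy to general measures of precision and recall, and identify the smooth quasi-concave measures that escape it.

## 1 Introduction

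The F-measure is a standard score for prediction problems with rare positives. For labels $y_t\in\{0,1\}$ and predictions $\widehat y_t\in\{0,1\}$, its value after $T$ rounds is

$$F_{(T)}=\frac{2\sum_{t\le T}y_t\widehat y_t}{\sum_{t\le T}y_t+\sum_{t\le T}\widehat y_t},\qquad 0/0=1. \tag{1}$$

Busa-Fekete, Szörényi, Dembczyński and Hüllermeier [1] studied the maximization of (1) with irrevocable predictions. The optimal threshold on the posterior is half the optimal F-score [19], and their algorithm OFO accordingly thresholds at half of its own running score. They proved that OFO is consistent. Later work added rates and covered other measures [17, 9, 10].

The application that motivates [1] is the recommendation of news and tweets. There, nobody judges an item that was not recommended. The adaptive filtering task of TREC combined this restriction with an F-score evaluation [15]. The corresponding protocol for round $t$ is:

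1. an instance $\boldsymbol x_t$ arrives;
2. the learner accepts it ($\widehat y_t=1$) or rejects it ($\widehat y_t=0$);
3. the label $y_t$ is revealed **only if the instance was accepted**.

The score is still (1). The learner cannot compute it, so the threshold of OFO is unavailable.

An example shows the difficulty. Among every million items, suppose that 3 are certainly positive, 49 are positive with probability $1/7$, and the rest look negative. The F-scores of three rules are then as follows.

| Positives hidden in the rest | Accept the 3 | Accept all 52 | Accept the 3 and 15% of the 49 |
|---|---|---|---|
| 0 | **0.4615** | 0.3226 | 0.3980 |
| 52 | 0.0923 | **0.1754** | 0.1120 |

Finding one hidden positive takes about 20,000 blind acceptances, which ruins the score unless the stream is extremely long. The last column avoids this search and loses about $0.0635$ in both cases.

We prove that this example is essentially the worst possible. Let

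$$r^*=\max_{x\ge1}\ \frac{1-\sqrt{2x/(1+x^2)}}{1+x}=0.0635\ldots \tag{2}$$

For any scoring function, any loss above $r^*$ can be guaranteed after $\widetilde O(1/\pi)$ rounds. Any loss below $r^*$ requires order $1/\pi^2$ rounds, although nearly linear time would suffice with full feedback.

More generally, we characterize the functions $\gamma$ for which a score of $\gamma(F^*)$ can be approached in nearly linear time, where $F^*$ is the optimal score. For example, the best attainable power of $F^*$ has the golden ratio as its exponent. One algorithm, which knows neither $\pi$ nor the horizon, meets any prescribed attainable guarantee and also becomes nearly optimal at the quadratic scale.

## 2 Formal Setting

The pairs $(\boldsymbol x_t,y_t)$ are i.i.d. from an unknown distribution $\rho$, with posterior $\eta(\boldsymbol x)=\mathbf P(Y=1\mid X=\boldsymbol x)$ and prior $\pi_1=\mathbf P(Y=1)>0$. A classifier has an *operating point* $z=(q,a)$, where $q$ is its probability of accepting and $a$ is its probability of accepting a positive. Its F-score is $F_{\pi_1}(z)$, where

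$$F_P(z)=\frac{2a}{P+q}.$$

A *mixture* draws one of several classifiers independently in each round. Its operating point is the corresponding convex combination.

As in [1], we concentrate on thresholding. The learner is given a scorer $g:\mathcal X\to[0,1]$, and the benchmark $F^*$ is the supremum of the F-scores of the classifiers $[\![g\ge\tau]\!]$. We assume nothing about $g$, so it may be biased and may rank instances wrongly. If it ranks them as $\eta$ does, then $F^*$ is the optimum over all classifiers [16].

Order the instances by decreasing score, breaking ties with independent uniform variables. The *rank* $R$ of an instance is the probability that a fresh instance precedes it. It is uniform on $[0,1]$. The *cut-off* $q$ accepts an instance when $R\le q$. Its operating point is $(q,a(q))$, with $a(q)=\mathbf P(Y=1,R\le q)$. Every cut-off is a mixture of $[\![g>\tau]\!]$ and $[\![g\ge\tau]\!]$ for some $\tau$, and hence

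$$F^*=\max_{0\le q\le 1} F_{\pi_1}(q,a(q)).$$

The learner does not know the ranks, but it can compare them. It can therefore use the rank of any stored instance as a cut-off.

A *guarantee* is a continuous nondecreasing function $\gamma:[0,1]\to[0,1]$ with $\gamma(f)\le f$. We put $\gamma(f)=0$ for $f<0$. An additive loss of $r$ corresponds to $\gamma_r(f)=\max(f-r,0)$.

Let $N(\pi,\gamma,\delta)$ be the least $T_0$ such that, for every $T\ge T_0$, some learner satisfies

$$\mathbf P\big(F_{(T)}\ge\gamma(F^*)\big)\ge1-\delta\qquad\text{for all }(\rho,g)\text{ with }\pi_1\ge\pi .$$

We use the same notation for the target $\gamma-\epsilon$. The learner in this definition may be randomized and may know $T$ and $\pi$. Our algorithms need neither value. Throughout, $0<\delta\le1/16$, and $c,C$ denote positive absolute constants.

## 3 Hedging on a Population Level

Suppose the operating points of the available classifiers are known, but the prior is not. A *menu* is a compact convex set $\mathcal Z\subseteq\{(q,a):0\le a\le q\}$ that contains the origin and satisfies

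$$A(\mathcal Z):=\max\{a:(q,a)\in\mathcal Z\}>0.$$

All that the menu reveals about the prior $P$ is that $P\ge A(\mathcal Z)$. The F-score is invariant under a common rescaling of $P$, $q$ and $a$, so we impose no upper bound on these numbers.

A point $z\in\mathcal Z$ is a *$\gamma$-hedge* if

$$F_P(z)\ge\gamma\Big(\max_{z'\in\mathcal Z}F_P(z')\Big)\qquad\text{for all }P\ge A(\mathcal Z).$$

**Theorem 1.** *Every menu contains a $\gamma$-hedge if and only if, for all $0<v<w<u\le1$,*

$$(2-u)\,(\gamma(u)-w)\,(w-v)\,\gamma(v)\ \le\ v\,(u-w)\,(w-\gamma(v))\,\gamma(u). \tag{3}$$

Here $u$ and $v$ stand for the optimal scores under a small and a large prior. The two optimal classifiers have a common score $w$ at some intermediate prior. In the extremal case they differ on instances with posterior $w/2$, in agreement with the half-score rule behind OFO.

**Corollary 2.**

- *(a) For $r>0$, the guarantee $\gamma_r$ satisfies (3) if and only if $r\ge r^*$.*
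- *(b) Let $\varphi=(1+\sqrt5)/2$. The guarantee $0.65f^{\varphi}$ satisfies (3). No guarantee $\kappa f^\theta$ with $0<\kappa\le 1$ and $1\le\theta<\varphi$ does. In particular, no constant fraction of $F^*$ does.*
- *(c) A guarantee that satisfies (3) has $\gamma(f)=f$ for at most one $f\in(0,1)$.*

Both results are proved in Appendix A.

## 4 Algorithmic Solution

The menu is much cheaper to learn than the prior. A cut-off with very low precision has a very low F-score under every prior. It therefore suffices to estimate precisions to a small additive error, and the number of labels needed for one such estimate does not grow with $1/\pi_1$.

Algorithm 1, the One-Sided F-measure Optimizer (OSFO), begins by accepting everything and repeatedly halves its acceptance rate. It ends this sweep when smaller cut-offs cannot matter. It then plays a hedge and occasionally accepts a random instance as a probe. The probing rate is small compared with the rate of positives already certified. Once the probes have determined the prior, it commits to a single cut-off.

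Put $n_i=\lceil C_0\epsilon^{-2}\ln((i+1)/\delta)\rceil$, where $C_0$ is a sufficiently large absolute constant.

---
**Algorithm 1** OSFO$(\gamma,\epsilon,\delta)$

1. Set $Q_0=1$. Start a list with the record $(0,0)$, which belongs to the cut-off $0$.
2. **Sweep.** For $i=0,1,2,\ldots$:
   - Use the cut-off $Q_i$ until $n_i$ instances have been accepted. Let $L_i$ be the number of rounds this takes.
   - Let $R_{(1)}<\dots<R_{(n_i)}$ be their ranks, and let $S_j$ be the number of positives among the first $j$.
   - For $\lceil n_i/2\rceil\le j\le n_i$, give the cut-off $R_{(j)}$ the record $(\widehat q,\widehat a)=\big(j/L_i,\ (S_j-\epsilon j)/L_i\big)$. Add it to the list if $\widehat a>0$.
   - Set $Q_{i+1}=R_{(\lceil n_i/2\rceil)}$. Let $\mathcal Z$ be the convex hull of the list, and $A$ the largest $\widehat a$ in it.
   - Leave the loop if $n_i/L_i\le\epsilon A$.
3. **Hedge.** Choose a $\gamma$-hedge of $\mathcal Z$. Write it as a convex combination of records, and form the corresponding mixture of cut-offs.
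4. **Probe.** In each round, with probability $\epsilon A$, accept the instance as a probe. Otherwise follow the mixture. Stop when $n_0$ probes have been positive, and set $\widehat P=\max(A,\ n_0/\#\text{probes})$.
5. **Commit.** From then on, use the cut-off whose listed record maximizes $F_{\widehat P}$.
---

If early performance is irrelevant, a simpler procedure has a better dependence on $\epsilon$.

---
**Algorithm 2** CENSUS$(\epsilon,\delta)$

1. Accept everything until $n_0$ positives have appeared. Set $\widehat P=n_0/\#\text{rounds}$. Let $\widehat a(q)$ be $\widehat P$ times the fraction of these positives with rank at most $q$.
2. Reject the next $\lceil n_0/\widehat P^2\rceil$ instances. Let $\widehat q(q)$ be the larger of $\widehat a(q)$ and the fraction of these instances with rank at most $q$.
3. Among $0$ and the observed ranks, commit to a cut-off $q$ that maximizes $F_{\widehat P}(\widehat q(q),\widehat a(q))$.
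---

## 5 The Cost of Consistency

Our main result says that (3) separates nearly linear from quadratic cost, with nothing in between.

**Theorem 3.** *Fix a guarantee $\gamma$ and a confidence parameter $\delta$, and let $\pi\to0$.*

- *(a) If $\gamma$ satisfies (3), then for every $\epsilon>0$,*
$$N(\pi,\gamma-\epsilon,\delta)=O\Big(\frac1\pi\,\ln\frac1\pi\,\ln\ln\frac1\pi\Big).$$
- *(b) If $\gamma$ violates (3), then for every sufficiently small $\epsilon>0$,*
$$N(\pi,\gamma-\epsilon,\delta)=\Theta(1/\pi^2).$$

For additive loss, the quadratic regime is determined in all three parameters.

**Theorem 4.** *If $r>r^*$, then $N(\pi,\gamma_r,\delta)$ obeys the bound of Theorem 3(a). If $0<r<r^*$, then*

$$c\,\frac{\ln(1/\delta)}{r^3\pi^2}\ \le\ N(\pi,\gamma_r,\delta)\ \le\ C\,\frac{\ln(1/\delta)}{r^3\pi^2}.$$

*The upper bound holds for all $\pi$. The lower bound holds for $\pi\le\pi_0(r,\delta)$, and one can take $\pi_0=c\delta$ when $r\le1/100$.*

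The upper bounds follow from two finite-sample statements, proved in Appendix B. In both, $0<\epsilon\le1/100$ and $(\rho,g)$ is arbitrary.

**Proposition 5.** *Let $\gamma$ satisfy (3). Put $m=\ln(1/(\epsilon\pi_1))$ and $T_1=C\epsilon^{-5}\pi_1^{-1}\,m\ln(m/\delta)$. With probability at least $1-\delta$, OSFO satisfies both*

$$F_{(T)}\ge\gamma(F^*-C\epsilon)-C\epsilon\quad\text{for all }T\ge T_1,$$

$$F_{(T)}\ge F^*-C\epsilon\quad\text{for all }T\ge T_1+C\epsilon^{-6}\pi_1^{-2}\ln(1/\delta).$$

**Proposition 6.** *With probability at least $1-\delta$, CENSUS satisfies $F_{(T)}\ge F^*-C\epsilon$ for all $T\ge C\epsilon^{-3}\pi_1^{-2}\ln(1/\delta)$.*

The lower bounds are proved in Appendix C, along the following lines.

- A violation of (3) yields two distributions like those in the introduction. They differ only in the number of positives hidden among the lowest-scored instances.
- Success under the first distribution forces the number of true positives below a certain level. Success under the second forces it above that level.
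- Suppose the priors differ by $\Delta\pi$. Success under the first distribution then leaves room for only $O(\Delta T\pi)$ acceptances of lowest-scored instances.
- Each such acceptance carries information $O(\Delta^2\pi)$. Hence $T\pi^2\Delta^3$ must be at least of order $\ln(1/\delta)$.

**Remark 7.** *In these distributions, $g$ ranks perfectly and $\sup|g-\eta|=O(\pi)$. The lower bounds hold even if the learner is told both candidate distributions. In contrast, a learner that is told $\pi_1$ can go straight from the sweep to Step 5. The proof of Proposition 5 then gives $F_{(T)}\ge F^*-C\epsilon$ for all $T\ge T_1$. The same holds with full feedback, where one can estimate $\pi_1$ by rejecting until $n_0$ positives have passed. The quadratic cost is thus entirely due to the unknown number of missed positives.*

The dichotomy extends beyond the F-measure. Let $\psi(\mathrm{rec},\mathrm{prec})$ be a continuous function from $[0,1]^2$ to $[0,1]$. Assume that it is nondecreasing in both arguments and vanishes when either argument does. Put $\psi_P(q,a)=\psi(a/P,a/q)$, with value $0$ when $a=0$, and define

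$$r^*(\psi)=\sup_{\text{menus }\mathcal Z}\ \min_{z\in\mathcal Z}\ \sup_{P\ge A(\mathcal Z)}\Big(\max_{z'\in\mathcal Z}\psi_P(z')-\psi_P(z)\Big). \tag{4}$$

Score the learner by applying $\psi$ to its realized recall and precision. Let the benchmark $\psi^*$ be the score of the best mixture of cut-offs. Define $N_\psi(\pi,r,\delta)$ as in Section 2, with target $\psi^*-r$.

**Theorem 8.**

- *(a) If $r>r^*(\psi)$, then $N_\psi(\pi,r,\delta)$ obeys the bound of Theorem 3(a).*
- *(b) If $0<r<r^*(\psi)$ and $\delta$ is small enough, then $N_\psi(\pi,r,\delta)=\Theta(1/\pi^2)$.*
- *(c) Suppose that $\psi$ has continuous positive partial derivatives on $(0,1)^2$, and that $\psi_1$ is quasi-concave in $(q,a)$. Then $r^*(\psi)=0$ if and only if $\psi=\Phi\big(\mathrm{rec}\cdot\chi(\mathrm{prec})\big)$ on $(0,1)^2$ for some positive increasing functions $\Phi$ and $\chi$.*

Thus every $F_\beta$-measure and the Jaccard index have a quadratic regime. The geometric mean of precision and recall has none. The proof is in Appendix D.

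## 6 Discussion

*Online optimization of non-decomposable measures:* With full feedback, consistency is due to [1], and a rate of $\widetilde O(T^{-1/2})$ for the threshold is due to [17]. Kotłowski et al. obtained regret $O(\ln T/T)$ for smooth concave measures [9] and, recently, $\widetilde O(T^{-1/2})$ for linear-fractional ones [10]. Their label-oblivious variants can be run under our protocol. For the F-measure, however, the bounds are informative only if the $L_1$ error of the posterior estimate is small compared with $\pi_1$. Theorem 4 accounts for the cost of acquiring such knowledge. At fixed confidence and small $\pi$, the optimal rate becomes $(T\pi^2)^{-1/3}$.

*Apple tasting and partial monitoring:* Our feedback model is the apple tasting model of Helmbold, Littlestone and Long [6]. Work on it includes minimax mistake bounds [14], fairness constraints [2] and generalized linear models [7]. The objectives there are additive, so a positive that every competitor rejects cancels from the regret. For the F-measure, such positives change which competitor is best. The exponent $1/3$ reflects the usual trade-off in games where information must be bought with bad actions [4], and CENSUS is an explore-then-commit rule of the usual kind. We are not aware of an earlier counterpart of inequality (3), of the constant $r^*$, or of the jump in cost at $r^*$.

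*Filtering and unknown recall:* In information retrieval, censored feedback has been handled by fitting parametric score distributions [18]. Our results need no such model. Sampling until a fixed number of positives appears is a classical device, which is also used to certify recall in document review [5]. Lee and Liu [11] observed that the product of precision and recall orders classifiers independently of the prior. Theorem 8(c) supplies a converse. Hedging by a fractional decision when outcomes are missing is familiar from Manski's work on minimax regret [12].

## 7 Conclusion and Future Work

With one-sided feedback, the cost of optimizing the F-measure is either nearly linear or quadratic in the class imbalance. Inequality (3) decides which case applies. In additive terms, all but about 6.35 points of F-score can be obtained without estimating recall.

Several questions remain. Our guarantees hold with high probability. If only the expected score matters, randomizing between hedges may lower the constant. We have not settled the boundary case $r=r^*$, nor optimized the logarithms and the powers of $\epsilon$ in Proposition 5. Finally, while the lower bounds apply to all learners, the upper bounds keep the scorer fixed. It would be useful to know how much of the scorer can be learned within the nearly linear budget.

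# Supplementary material

## A Theorem 1 and Corollary 2

Inequality (3) is automatic if $\gamma(u)\le w$ or $\gamma(v)=0$. In the remaining case, put

$$U=\frac2u,\qquad W=\frac2w,\qquad V=\frac2v,\qquad G=\frac2{\gamma(u)},\qquad G'=\frac2{\gamma(v)},$$

so that $U\le G<W<V\le G'$. Define

$$\lambda=\frac{W-G}{W-U}=\frac{u(\gamma(u)-w)}{\gamma(u)(u-w)}\in(0,1],\qquad \mu=\frac{G'-W}{V-W}=\frac{v(w-\gamma(v))}{\gamma(v)(w-v)}\ge1 .$$

Then (3) is equivalent to

$$\lambda\,(U-1)\le\mu. \tag{5}$$

*Proof of Theorem 1.* **Sufficiency.** For $P\ge A(\mathcal Z)$, the points of $\mathcal Z$ that meet the guarantee at $P$ form a nonempty compact convex set. Let the interval $I_P$ be its projection onto the $a$-axis. If some $a$ lies in every $I_P$, then the leftmost point of $\mathcal Z$ at height $a$ is a hedge. Compact intervals that intersect pairwise have a common point. It therefore suffices to treat two priors $P<P'$.

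Let $z=(q,a)$ and $z'=(q',a')$ be optimal at $P$ and $P'$, with scores $u>v>0$. If either point is optimal at both priors, we are done. Otherwise the increasing lines $x\mapsto(x+q)/a$ and $x\mapsto(x+q')/a'$ cross at some $P_0\in(P,P')$. The first line is steeper, so $a<a'$. Their common value $W=2/w$ at $P_0$ lies strictly between $U=2/u$ and $V=2/v$, and

$$P_0-P=a(W-U),\qquad P'-P_0=a'(V-W). \tag{6}$$

The linear relation $P_0+q=Wa$ holds at both points, hence on the segment between them. The point $z_\alpha$ of this segment at height $\alpha\in[a,a']$ therefore satisfies

$$\frac2{F_P(z_\alpha)}=W-\frac a\alpha(W-U),\qquad \frac2{F_{P'}(z_\alpha)}=W+\frac{a'}\alpha(V-W).$$

If $\gamma(v)=0$, take $z$. If $\gamma(u)\le w$, take $z'$. Otherwise $z_\alpha$ meets both guarantees exactly when

$$a'/\mu\le\alpha\le a/\lambda. \tag{7}$$

Since $a'\le P$ and $a\le q$, we have $a'/a\le P/a=U-q/a\le U-1$. By (5), $a'/\mu\le a/\lambda$. Thus $\alpha=\max(a,a'/\mu)$ lies in $[a,a']$ and satisfies (7).

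**Necessity.** Suppose that $\lambda(U-1)>\mu$ for some $(u,w,v)$. Then $U>2$. Set

$$a=q=\frac1{U-1},\qquad a'=P=1,\qquad q'=a+W(a'-a),\qquad P_0=(W-1)a,\qquad P'=V-q'. \tag{8}$$

These values satisfy (6), $F_P(z)=u$ and $F_{P'}(z')=v$. Let $\mathcal Z$ be the triangle with vertices $0,z,z'$. Every $F_P$ increases along rays from the origin. So if $\mathcal Z$ contained a hedge, it would contain one of the form $z_\alpha$. This contradicts (7), because $a/\lambda<a'/\mu$. ∎

*Proof of Corollary 2.* (a) Only the case $v>r$ and $u>w+r$ matters. For fixed $w$,

$$\mu=\Big(1+\frac r{v-r}\Big)\Big(1+\frac r{w-v}\Big)$$

is smallest when $v-r=w-v$, by convexity of $s\mapsto\ln(1+r/s)$. With $x=w/r>1$, the minimum is $\sigma=\big(\frac{x+1}{x-1}\big)^2$. Write $u=r(x+1+t)$ with $t>0$. Then

$$\lambda(U-1)=\Big(\frac2r-(x+1+t)\Big)\frac{t}{(x+t)(1+t)},$$

and $\lambda(U-1)\le\sigma$ becomes

$$\frac2r\le(1+\sigma)(x+1+t)+\frac{\sigma x}t. \tag{9}$$

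Because $\sigma>1$, any violation of (9) has $u<1$. The constraint $u\le1$ may therefore be dropped. The minimum of the right side over $t>0$ is

$$(1+\sigma)(x+1)+2\sqrt{\sigma(1+\sigma)x}=\frac{2(x+1)\big(x^2+1+\sqrt{2x(x^2+1)}\big)}{(x-1)^2}=\frac{2(1+x)}{1-\sqrt{2x/(1+x^2)}}.$$

Hence (9) holds for all $x$ and $t$ exactly when $r\ge r^*$. For $r=r^*$, equality in (5) is attained at $x\approx4.61$, where $(u,w,v)\approx(0.471,0.293,0.178)$.

(b) Let $\gamma(f)=\kappa f^\varphi$, and recall that $\varphi-1=1/\varphi$. Since $w<\gamma(u)$,

$$\lambda(U-1)\le\frac2u\le2\Big(\frac\kappa w\Big)^{1/\varphi},\qquad \mu\ge\frac v{\gamma(v)}\ge\frac{1}{\kappa\, w^{1/\varphi}}.$$

So (5) holds if $2\kappa^\varphi\le1$, which is true for $\kappa=0.65$.

For $\gamma(f)=\kappa f^\theta$ with $\theta<\varphi$, take $w=\gamma(u)/2$ and $v=w/2$, and let $u\to0$. Then $\lambda(U-1)\ge1/(2u)$. On the other hand, $\mu\le2v/\gamma(v)=O(u^{-\theta(\theta-1)})=o(1/u)$. So (5) fails.

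(c) Two fixed points $v<u<1$ give $\lambda=\mu=1$ and $U-1>1$, which violates (5). ∎

## B Upper bounds

A *triple* is a vector $(P,q,a)$ with $0\le a\le\min(P,q)$ and $P+q>0$. Its score is $F=2a/(P+q)$. A second triple is *$\kappa$-close* to it if each coordinate differs by at most $\kappa(P+q)$. Marking the second triple by tildes, we then have

$$|F-\widetilde F|=\frac{\big|2(a-\widetilde a)+\widetilde F\,(\widetilde P+\widetilde q-P-q)\big|}{P+q}\le4\kappa. \tag{10}$$

We use two standard bounds.

- **Waiting times.** Let $L$ be the number of Bernoulli$(p)$ trials needed for $n$ successes. Chernoff's bound gives $\mathbf P(|n/L-p|>\kappa p)\le2e^{-c\kappa^2n}$ for $\kappa\le1/2$.
- **DKW inequality** [13]. The empirical distribution function of $n$ i.i.d. real variables is uniformly within $\kappa$ of the true one, except with probability at most $2e^{-2\kappa^2n}$.

Let $(q_t,a_t)$ be the learner's operating point in round $t$, conditional on the past. Call $b_t=\pi_1+q_t$ the *weight* of the round, and $2a_t/b_t$ its *score*.

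**Lemma 9.** *With probability at least $1-\delta/3$, the following holds for all $T\ge\epsilon^{-2}\pi_1^{-1}\ln(18/\delta)$. The realized triple $(\sum y_t,\sum\widehat y_t,\sum y_t\widehat y_t)$ is $2\epsilon$-close to $(T\pi_1,\sum q_t,\sum a_t)$. Consequently, if all rounds outside a set of total weight at most $2\epsilon T\pi_1$ have score at least $f$, then $F_{(T)}\ge f-10\epsilon$.*

*Proof.* Let $B_t\in\{0,1\}$ have conditional mean $p_t$. Since $e^{\pm\epsilon}-1\le\pm\epsilon+\epsilon^2$, the processes

$$\exp\Big(\pm\epsilon\sum_{t\le T}(B_t-p_t)-\epsilon^2\sum_{t\le T}p_t\Big)$$

are supermartingales. Apply the maximal inequality for nonnegative supermartingales to both signs and to $B_t=y_t,\ \widehat y_t,\ y_t\widehat y_t$. With probability at least $1-\delta/3$, for all $T$ and all three sequences,

$$\Big|\sum_{t\le T}(B_t-p_t)\Big|\le\epsilon\sum_{t\le T}p_t+\epsilon^{-1}\ln(18/\delta).$$

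This gives the first claim. The score of $(T\pi_1,\sum q_t,\sum a_t)$ is the weighted average of the scores of the rounds, and the total weight is at least $T\pi_1$. This average is thus at least $f-2\epsilon$, and (10) gives the second claim. ∎

*Proof of Proposition 5.* If $F^*<10\epsilon$, both claims are trivial. Assume that $F^*\ge10\epsilon$.

**Accuracy of the records.** Given the past, the instances accepted in stage $i$ are i.i.d. with ranks uniform on $[0,Q_i]$. Apply the DKW inequality to their ranks. Apply it also to the variable that equals the rank for a positive and $2$ for a negative. Apply the waiting-time bound to $L_i$.

For large $C_0$, a union bound over the stages shows that, with probability at least $1-\delta/3$, the following holds for every stage $i$ and all $q\le Q_i$:

$$\Big|\frac{n_i}{L_iQ_i}-1\Big|,\quad \Big|\frac{\#\{R\le q\}}{n_i}-\frac q{Q_i}\Big|,\quad \Big|\frac{\#\{R\le q,\ y=1\}}{n_i}-\frac{a(q)}{Q_i}\Big|\ \le\ \frac\epsilon{10}.$$

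We work on this event. In particular, $Q_i/3\le Q_{i+1}\le2Q_i/3$.

Say that stage $i$ *covers* the interval $[Q_{i+1},Q_i]$. Match each $q$ in this interval with the record $(\widehat q,\widehat a)$ of the largest $R_{(j)}\le q$. The bounds above show that $|j/L_i-q|$ and $|S_j/L_i-a(q)|$ are at most $0.21\epsilon Q_i$. They also give $\widehat q\ge0.49Q_i$. Hence

$$|q-\widehat q|\le\tfrac12\epsilon\widehat q,\qquad \tfrac12\epsilon\widehat q\le a(q)-\widehat a\le\tfrac32\epsilon\widehat q. \tag{11}$$

This has three consequences.

- We have $A\le\pi_1$ at all times.
- A listed record has $\epsilon\widehat q/2\le\pi_1$, so its cut-off is at most $3\pi_1/\epsilon$.
- The inequalities (11) are linear, so they persist under mixing. By (10), the true score of a mixture of listed cut-offs is within $6\epsilon$ of the value of $F_{\pi_1}$ at the mixed record.

**The sweep finds the optimum.** Let $q^*$ be an optimal cut-off. Then $a(q^*)\ge5\epsilon(\pi_1+q^*)$, and so $q^*\ge5\epsilon\pi_1$. If the sweep ends in stage $i$, then

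$$Q_{i+1}\le n_i/L_i\le\epsilon A\le\epsilon\pi_1. \tag{12}$$

So the sweep cannot end before it has covered $q^*$. By (11), the record matched with $q^*$ has $\widehat a\ge5\epsilon\pi_1$, and it is therefore listed. From then on,

$$A\ge5\epsilon\pi_1,\qquad \max_{\mathcal Z}F_{\pi_1}\ge F^*-6\epsilon. \tag{13}$$

**The sweep is short.** Suppose that $Q_i\le4\epsilon^2\pi_1$. Then $q^*$ has already been covered, and $n_i/L_i\le5\epsilon^2\pi_1\le\epsilon A$. So stage $i$ is the last one. It follows that there are $O(m)$ stages, and that each has $Q_i\ge\epsilon^2\pi_1$.

The weight of stage $i$ is

$$L_i(\pi_1+Q_i)\le2n_i(1+\pi_1/Q_i)\le4n_i/\epsilon^2.$$

The total weight of the sweep is thus $O(\epsilon^{-4}m\ln(m/\delta))$. This is at most $\epsilon T\pi_1$ for $T\ge T_1$.

**The remaining rounds.** Since $\pi_1\ge A$, the hedge from Theorem 1 meets its guarantee at the true prior. By (13), its true score is at least $\gamma(F^*-6\epsilon)-6\epsilon$. Probing adds at most $\epsilon\pi_1$ to the acceptance rate and loses no true positives. It therefore costs at most another $\epsilon$.

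Apply the waiting-time bound twice: to the probes, with success probability $\pi_1$, and to the rounds of Step 4, with success probability $\epsilon A\pi_1\ge5\epsilon^2\pi_1^2$. With probability at least $1-\delta/3$, we get $|\widehat P-\pi_1|\le\epsilon\pi_1$, and Step 4 lasts at most $n_0/(\epsilon\pi_1)^2$ rounds. By (10), $F_{\widehat P}$ and $F_{\pi_1}$ differ by at most $4\epsilon$ on $\mathcal Z$. The cut-off chosen in Step 5 thus has true score at least $F^*-20\epsilon$.

Every round after the sweep therefore has score at least $\gamma(F^*-6\epsilon)-20\epsilon$, and Lemma 9 gives the first claim.

Each round of Step 4 has weight at most $4\pi_1/\epsilon$, so that step has total weight at most $4n_0/(\epsilon^3\pi_1)$. This is at most $\epsilon T\pi_1$ once $T\ge4n_0/(\epsilon^4\pi_1^2)$. Lemma 9 now gives the second claim. ∎

*Proof of Proposition 6.* Apply the waiting-time bound to Step 1. Apply the DKW inequality to the positives with accuracy $\epsilon$, and to the rejected instances with accuracy $\epsilon\widehat P$. With probability at least $1-2\delta/3$, we have $|\widehat P-\pi_1|\le\epsilon\pi_1$ and, for all $q$,

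$$|\widehat a(q)-a(q)|\le3\epsilon\pi_1,\qquad |\widehat q(q)-q|\le3\epsilon\pi_1 .$$

Taking the maximum in Step 2 preserves the last bound, because $a(q)\le q$.

The estimates change only at observed ranks, so Step 3 maximizes the estimated score over all cut-offs. By (10), the chosen cut-off has true score at least $F^*-24\epsilon$.

Step 1 has at most $2n_0/\pi_1$ rounds, each of weight at most $2$. Step 2 has at most $2n_0/\pi_1^2$ rounds, each of weight $\pi_1$. Their total weight is at most $6n_0/\pi_1$, and Lemma 9 completes the proof. ∎

Proposition 5 and the uniform continuity of $\gamma$ give Theorem 3(a). Taking $\gamma=\gamma_{r^*}$ with slack $r-r^*$ gives the first statement of Theorem 4. Proposition 6 gives the quadratic upper bounds in both theorems.

## C Lower bounds

Fix numbers $0<a<a'\le P<P_0<P'$ with $P\ge1$. Define $W$ by $P_0=(W-1)a$, and put $q'=a+W(a'-a)$. Assume that

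$$\pi\le\min\Big(\frac1{2q'},\ \frac1{4WP'}\Big).$$

Consider two distributions $\rho$ and $\rho'$ on three instances.

| $x$ | Probability | $g(x)$ | Posterior under $\rho$ | Posterior under $\rho'$ |
|---|---|---|---|---|
| 1 | $\pi a$ | $1$ | $1$ | $1$ |
| 2 | $\pi W(a'-a)$ | $1/W$ | $1/W$ | $1/W$ |
| 3 | $1-\pi q'$ | $0$ | $h=\frac{\pi(P-a')}{1-\pi q'}$ | $h'=\frac{\pi(P'-a')}{1-\pi q'}$ |

Their priors are $\pi P$ and $\pi P'$, and $h<h'\le1/(2W)$. Accepting only $x=1$ shows that $F^*\ge2a/(P+a)$ under $\rho$. Accepting $x\in\{1,2\}$ shows that $F^*\ge2a'/(P'+q')$ under $\rho'$.

**Lemma 10.** *Let $0<G<W<G'$ and $\xi>0$ satisfy*

$$\frac{P_0-P+\xi}{W-G}<\frac{P'-P_0-\xi}{G'-W}, \tag{14}$$

*and let $T\pi\xi^2\ge9W^2P'/\delta$. Suppose a learner achieves $F_{(T)}\ge2/G$ under $\rho$ and $F_{(T)}\ge2/G'$ under $\rho'$, each with probability at least $1-\delta$. Then*

$$T\ge\frac{P'-a'}{8\,(P'-P)^3\,\pi^2}\,\ln\frac1{8\delta}. \tag{15}$$

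*Proof.* Put $n=T\pi$, $S=\sum y_t\widehat y_t$ and $B=\sum(y_t+\widehat y_t)$. Let $H$ be the number of times that $x=3$ is accepted.

Under either distribution, checking the three instances gives

$$(W\eta(x_t)-1)\,\widehat y_t+\tfrac12\widehat y_t[\![x_t=3]\!]\le(W-1)[\![x_t=1]\!].$$

Summing over $t$, we obtain

$$WS-B+\tfrac12H\ \le\ D:=\sum_{t\le T}\Big((W-1)[\![x_t=1]\!]+W(y_t-\eta(x_t))\widehat y_t-y_t\Big).$$

Given the past, each summand of $D$ has mean $\pi(P_0-P)$ under $\rho$ and $\pi(P_0-P')$ under $\rho'$. Its conditional second moment is at most $9W^2P'\pi$. By Chebyshev's inequality, $D\le\mathbf ED+n\xi$ with probability at least $1-\delta$.

Success under $\rho$ implies $B\le GS$. So with $\rho$-probability at least $1-2\delta$,

$$(W-G)S+\tfrac12H\le n(P_0-P+\xi).$$

Condition (14) implies $\xi<P'-P_0$. Put $M=2n(P'-P)$. Then the event

$$E=\Big\{H\le M,\quad S\le n\,\frac{P_0-P+\xi}{W-G}\Big\}$$

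has $\rho$-probability at least $1-2\delta$.

In the same way, with $\rho'$-probability at least $1-2\delta$ we have $(G'-W)S\ge n(P'-P_0-\xi)$. By (14), this excludes $E$. So $E$ has $\rho'$-probability at most $2\delta$.

Now stop the interaction as soon as the learner attempts to accept $x=3$ more than $M$ times, before that label is revealed. The stopped transcript consists of the learner's random seed, the instances and the revealed labels. It determines $E$. Its conditional laws under $\rho$ and $\rho'$ differ only at the labels of $x=3$, and it contains at most $M$ of these. By the chain rule, the Kullback–Leibler divergence between the two transcript laws is at most

$$M\,\mathrm{kl}(h,h')\le M\,\frac{(h'-h)^2}{h'(1-h')}\le M\,\frac{4\pi(P'-P)^2}{P'-a'}=\frac{8T\pi^2(P'-P)^3}{P'-a'} .$$

The Bretagnolle–Huber inequality ([3]; see [8, Theorem 14.2]) states that $\mathbf P(E^c)+\mathbf P'(E)\ge\frac12e^{-\mathrm{KL}(\mathbf P,\mathbf P')}$ for any two laws and any event. Here the left side is at most $4\delta$, which gives (15). ∎

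In each application below, we take $T$ to be the largest integer that violates (15). Then $T\pi\to\infty$ as $\pi\to0$, so the condition on $T\pi\xi^2$ holds for small $\pi$. No learner succeeds at this horizon, and hence $N>T$. Note also that $\ln(1/(8\delta))\ge\frac14\ln(1/\delta)$.

*Proof of the lower bound in Theorem 3(b).* Take $(u,w,v)$ that violate (3), and use the parameters (8). Then $F^*\ge u$ under $\rho$, and $F^*\ge v$ under $\rho'$. Put $G=2/(\gamma(u)-\epsilon)$ and $G'=2/(\gamma(v)-\epsilon)$.

For $\epsilon=\xi=0$, equation (6) turns (14) into $a/\lambda<a'/\mu$, which is the violation of (5). Hence (14) holds for all small positive $\epsilon$ and $\xi$, and Lemma 10 applies. ∎

*Proof of the lower bound in Theorem 4.* First let $1/100<r<r^*$. Use the fixed $(u,w,v)$ at which $\gamma_{r^*}$ attains equality in (5). Replacing $r^*$ by $r$ strictly increases $\lambda$ and strictly decreases $\mu$. So (14) holds with the parameters (8), $G=2/(u-r)$, $G'=2/(v-r)$ and some $\xi=\xi(r)>0$. The coefficient in (15) does not depend on $r$, and $r^{-3}\le10^6$. This proves the bound in this range.

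Now let $r\le1/100$. Put $\Delta=100r$ and

$$a=1,\qquad a'=2,\qquad P=3-\Delta,\qquad P_0=3,\qquad P'=3+\Delta,$$

so that $W=4$ and $q'=5$. The two optimal scores are at least $u=2/(4-\Delta)\ge1/2$ and $v=2/(4+\Delta/2)\ge4/9$. For $G=2/(u-r)$ and $G'=2/(v-r)$ we get

$$W-G=\Delta-\frac{2r}{u(u-r)}\ge91r,\qquad 0<G'-W=\frac\Delta2+\frac{2r}{v(v-r)}\le61r .$$

With $\xi=10r$, condition (14) follows from $110/91<90/61$. The right side of (15) is at least $c\ln(1/\delta)/(r^3\pi^2)$. At that horizon, $T\pi\xi^2$ is at least a constant multiple of $1/(r\pi)$. All conditions of Lemma 10 therefore hold when $\pi$ is at most a small constant multiple of $\delta$. ∎

## D Other measures of precision and recall

The map $(P,q,a)\mapsto\psi_P(q,a)$ is invariant under scaling. It is continuous on the set of triples, including those with $P=0$ or $q=0$, because precision or recall tends to zero there. It is thus uniformly continuous on the compact set of triples with $1/2\le P+q\le2$. Consequently, the $\psi$-scores of $\kappa$-close triples differ by at most some $\omega(\kappa)$, where $\omega(\kappa)\to0$ as $\kappa\to0$. This replaces (10).

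*Proof of Theorem 8.* **Upper bounds.** For (a), run the sweep and then play forever a mixture that attains the minimum in (4) for the estimated menu.

If $F^*<10\epsilon$, the triple of every mixture of cut-offs is $5\epsilon$-close to one with $a=0$. Then $\psi^*\le\omega(5\epsilon)$, and there is nothing to prove. Otherwise the analysis of the sweep in Appendix B applies.

Take an optimal mixture. Replace each covered cut-off by $(\widehat q,\max(\widehat a,0))$, using its matched record, and each uncovered cut-off by the origin. By (11) and (12), the resulting triple is $O(\epsilon)$-close to the original. Next replace the points $(\widehat q,0)$ by the origin, which cannot decrease the score. The result lies in $\mathcal Z$, so

$$\max_{\mathcal Z}\psi_{\pi_1}\ge\psi^*-\omega(C\epsilon).$$

By (4) and (11), the mixture played has true score at least $\psi^*-r^*(\psi)-2\omega(C\epsilon)$. For $T\ge T_1$, the sweep has weight at most $\epsilon T\pi_1$. By Lemma 9, the realized triple is then $O(\epsilon)$-close to a multiple of the triple of that mixture. Choosing $\epsilon$ small proves (a).

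For the upper bound in (b), run CENSUS and commit to the mixture with the best estimated $\psi$-score. The error bounds in the proof of Proposition 6 persist under mixing. The same closeness argument shows that the loss is at most $3\omega(C\epsilon)$ from the horizon given in that proposition on.

**Lower bound.** Let $r<r'<r^*(\psi)$. Choose a menu whose value in (4) exceeds $r'$, and scale it so that $A(\mathcal Z)=1$. By uniform continuity, we may replace it by an inscribed polygon that contains the origin and has the same height.

The sets of points that lose more than $r'$ at a given prior are open in $\mathcal Z$ and cover it. So there are priors $P_1,\ldots,P_k\ge1$ such that every point of $\mathcal Z$ loses more than $r'$ at one of them. We may assume that $\max_{\mathcal Z}\psi_{P_j}>r'$ for each $j$.

Follow the upper boundary of $\mathcal Z$ from the origin until it reaches height $1$. For each edge, create an instance whose probability is $\pi$ times the edge's width, and whose score and posterior equal its slope. Give the remaining probability to a residual instance with score $0$. In world $j$, choose the posterior of the residual instance so that the prior is $\pi P_j$. This posterior is $O(\pi)$. In world $j$ we have $\psi^*\ge\max_{\mathcal Z}\psi_{P_j}$.

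Choose $K$ such that $\psi(1,2\max_jP_j/K)<r'-r$. Let $T=\lfloor\kappa/\pi^2\rfloor$ and $n=T\pi$, where $\kappa>0$ is a small constant.

Couple the $k$ worlds with a reference world in which the residual instance is always negative. All worlds share the instances, the learner's seed and the non-residual labels. Consider the first $\lfloor Kn\rfloor+1$ acceptances of the reference run. The probability that one of them is a residual instance that is positive in some world is $O(\kappa)+o(1)$. Fix $\kappa$ so that this probability is below $1/4$.

By Chebyshev's inequality, the following statements hold with probability $1-o(1)$ as $\pi\to0$:

- World $j$ contains $nP_j+o(n)$ positives.
- Each non-residual instance occurs its expected number of times, up to $o(n)$.
- The number of true positives on such an instance is its posterior times its number of acceptances, up to $o(n)$.

With probability at least $1/2$, these statements hold and all runs agree through the first $\lfloor Kn\rfloor+1$ acceptances. On this event there are two cases.

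If the learner accepts more than $Kn$ instances, its precision is at most $2\max_jP_j/K$. It then loses more than $r$ in every world.

Otherwise all runs coincide, and no residual positive is found. The normalized numbers of acceptances and true positives are then within $o(1)$ of a point on or to the right of the upper boundary of $\mathcal Z$. The boundary point at the same height scores at least as well. So the learner loses more than $r'-o(1)>r$ in some world.

The $k$ failure probabilities thus sum to at least $1/2$. For $\delta<1/(2k)$, this gives $N_\psi>T$ and proves (b).

**Characterization.** Suppose that $\psi$ has the stated form. Given a menu and a small $\kappa>0$, replace each point $(q,a)$ by $(q,(1-\kappa)a)$. The new points with $a>0$ have recall and precision in $(0,1)$ for every $P\ge A(\mathcal Z)$. They are ordered by $a\,\chi((1-\kappa)a/q)$, which does not depend on $P$. One of them is therefore optimal for all $P$, and its preimage loses at most $2\omega(\kappa)$. Letting $\kappa\to0$ gives $r^*(\psi)=0$.

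Conversely, let $r^*(\psi)=0$, and write $f=\psi_1$, so that $\psi_P(z)=f(z/P)$. Fix $z=(q,a)$ with $0<a<\min(q,1)$. Take a small disk that touches the line $\nabla f(z)\cdot(z'-z)=0$ at $z$ from the negative side. Let $\mathcal Z$ be the convex hull of this disk and the origin.

Since $\nabla f(z)\cdot z>0$, every other point $z'\in\mathcal Z$ has $\nabla f(z)\cdot(z'-z)<0$. By quasi-concavity, $z$ is the unique maximizer of $f$ on $\mathcal Z$. As $r^*(\psi)=0$, it must also maximize $\psi_P$ for every $P\ge1$. So $\nabla f(z/P)$ is normal to the disk at $z$, and the level curves of $f$ have constant slope along each ray from the origin.

Direct differentiation shows that this slope is $\mathrm{prec}\cdot e/(1+e)$, where

$$e=\frac{\mathrm{prec}\cdot\partial\psi/\partial\,\mathrm{prec}}{\mathrm{rec}\cdot\partial\psi/\partial\,\mathrm{rec}}.$$

Hence $e$ is a positive continuous function of precision alone. Put

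$$\chi(p)=\exp\int_{1/2}^p\frac{e(s)}s\,ds .$$

The gradients of $\psi$ and of $\mathrm{rec}\cdot\chi(\mathrm{prec})$ are positively proportional on $(0,1)^2$. The level sets of the latter function are connected curves, because $\chi$ is increasing. Therefore $\psi$ is an increasing function of $\mathrm{rec}\cdot\chi(\mathrm{prec})$, which proves (c). ∎
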